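# Classification with Gaussians and Convex Loss: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the error bound of Xiang and Zhou (2009) for regularized classification with a general convex loss and a shrinking Gaussian kernel. A smooth frequency cut-off provides a bounded regularizing function. Rounding a fixed number of derivatives on a grid sorts the possible outputs of the algorithm into finitely many classes. One application of Bernstein's inequality then excludes all outputs with large error. No capacity estimate or oracle inequality is quoted, and no ratio inequality, peeling or chaining is used. The original hypotheses and parameter range are fully covered, and the quantity $2n+2$ in the original exponents may be replaced by any number larger than the dimension $n$.

**Keywords:** binary classification, convex loss, Gaussian kernel, learning rate, Taylor's theorem, Bernstein's inequality

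## 1. Introduction

We revisit the learning rates of Xiang and Zhou (2009) for Gaussian kernel classifiers and derive them by an elementary argument.

Let $X\subset\mathbb R^n$ be compact, let $Y=\{1,-1\}$, and let $\rho$ be a probability measure on $Z=X\times Y$ with marginal $\rho_X$. A classifier $\mathcal C:X\to Y$ has *misclassification error* $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$. This error is smallest for the Bayes rule $f_c=\mathrm{sgn}(f_\rho)$, where $f_\rho(x)=\mathbf E(y\mid x)$ and $\mathrm{sgn}(0)=1$.

**Definition 1** *A classifying loss is a convex function $\phi:\mathbb R\to[0,\infty)$ that has a negative derivative at $0$ and whose first zero is $1$.*

Write $\mathcal H_\sigma$ for the reproducing kernel Hilbert space (RKHS) on $X$ of $K^\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$. Given independent observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, the algorithm returns the sign of

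$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\sigma}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{\mathcal H_\sigma}^2\big\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\phi(y_if(x_i)).\tag{1}$$

The parameters are always of the form

$$\lambda=m^{-\gamma},\qquad \sigma=\lambda^\zeta=m^{-\gamma\zeta},\qquad \gamma,\zeta>0.\tag{2}$$

The letter $C$ denotes constants that do not depend on $m$ or on the confidence parameter $\delta$. Its value may change between occurrences.

We first illustrate the result with the least-square loss $\phi_{ls}(t)=(1-t)^2$.

**Definition 2** *The measure $\rho$ has Tsybakov noise exponent $q\in[0,\infty]$ if, for some $C_q>0$,*

$$\rho_X\{x:|f_\rho(x)|\le C_qt\}\le t^q\qquad\text{for all }t>0.\tag{3}$$

We use the Fourier transform $\hat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx$. A function $F\in L^2(\mathbb R^n)$ belongs to the Sobolev space $H^s(\mathbb R^n)$ when $|F|_{H^s}^2=(2\pi)^{-n}\int|\xi|^{2s}|\hat F(\xi)|^2d\xi$ is finite.

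**Theorem 1** *Let $\phi=\phi_{ls}$. Suppose that (3) holds, that $d\rho_X/dx\in L^2(X)$, and that $f_\rho$ extends to a function in $H^s(\mathbb R^n)\cap L^\infty(\mathbb R^n)$ for some $s>0$. Fix $d>n$, and in (2) take $0<\zeta\le\frac1{n+s}$ and $\gamma=\frac1{\zeta(s+d)}$. Then for each $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal R(\mathrm{sgn}(f_{\mathbf z}))-\mathcal R(f_c)\le C\,m^{-\frac{(q+1)s}{(q+2)(s+d)}}\log\frac2\delta.\tag{4}$$

The case $d=2n+2$ is Theorem 1 of Xiang and Zhou (2009). It follows from their central result, Theorem 3 of that paper, which treats every classifying loss. We prove that result in full as Theorem 2 below.

**Remark 1** *The contribution of this paper is the proof. Rates for shrinking Gaussians were obtained for the hinge loss by Steinwart and Scovel (2007). Sample errors with essentially $n$ in place of $2n+2$ appear in Eberts and Steinwart (2013), Lin et al. (2017) and Hamm and Steinwart (2021), who also obtain faster rates for particular losses under other hypotheses. Section 5 compares the arguments.*

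## 2. Two Elementary Properties of Gaussians and the Key Bound

Both properties come from one description of $\mathcal H_\sigma$. Let $p$ be the standard normal density on $\mathbb R^n$ and put $p_\sigma(\xi)=\sigma^np(\sigma\xi)$, so that $K^\sigma(x,x')=\int e^{i(x-x')\cdot\xi}p_\sigma(\xi)d\xi$. Then $\mathcal H_\sigma$ consists of the functions

$$f(x)=\mathrm{Re}\int_{\mathbb R^n}e^{ix\cdot\xi}v(\xi)\,d\xi\quad(x\in X),\qquad\text{where}\quad \|v\|_V^2:=\int_{\mathbb R^n}\frac{|v|^2}{p_\sigma}<\infty,\tag{5}$$

and $\|f\|_{\mathcal H_\sigma}$ is the least $\|v\|_V$ among the $v$ that represent $f$.

This is an instance of a basic fact: a kernel $\langle\Phi(x'),\Phi(x)\rangle_V$ has RKHS $\{\langle v,\Phi(\cdot)\rangle_V:v\in V\}$, normed by the least $\|v\|_V$ (Steinwart and Christmann, 2008, Theorem 4.21). Here $\langle v,w\rangle_V=\mathrm{Re}\int v\bar w/p_\sigma$ and $\Phi(x)(\xi)=e^{-ix\cdot\xi}p_\sigma(\xi)$.

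### 2.1 A Bounded Regularizing Function

Let $\mathcal E(f)=\int_Z\phi(yf(x))d\rho$. As in Xiang and Zhou (2009), $f_\rho^\phi$ denotes a minimizer of $\mathcal E$ over all measurable functions, taken with values in $[-1,1]$. The *excess generalization error* is

$$\Delta(f)=\mathcal E(f)-\mathcal E(f_\rho^\phi)\ge0.$$

The regularity assumption is that, for some $s>0$,

$$f_\rho^\phi=F|_X\ \text{ with }F\in H^s(\mathbb R^n)\cap L^\infty(\mathbb R^n),\qquad \frac{d\rho_X}{dx}\in L^2(X).\tag{6}$$

**Lemma 1** *Assume (6). There is a constant $B\ge1$ such that each $\mathcal H_\sigma$ contains a function $g$ with*

$$\sup_X|g|\le B,\qquad \mathcal D:=\Delta(g)+\lambda\|g\|_{\mathcal H_\sigma}^2\le C(\sigma^s+\lambda\sigma^{-n}).\tag{7}$$

The proof, in Appendix A, removes the high frequencies of $F$ by a smooth cut-off. This classical device was used for rescaled kernels and univariate Hölder functions by van der Vaart and van Zanten (2007, Lemma 2.2).

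### 2.2 The Projection Operator

Following Chen et al. (2004), put $\pi(f)=\max\{-1,\min\{1,f\}\}$. This operation preserves signs and does not increase uniform distances. A classifying loss is nonincreasing on $(-\infty,1]$ and attains its minimum at $1$, so

$$\phi(y\,\pi(f)(x))\le\phi(yf(x))\qquad\text{for all }(x,y)\in Z.\tag{8}$$

### 2.3 Sorting the Possible Outputs into Classes

Comparing with $f=0$ in (1) shows that $f_{\mathbf z}$ always lies in the ball

$$\mathcal B=\{f\in\mathcal H_\sigma:\lambda\|f\|_{\mathcal H_\sigma}^2\le\phi(0)\}.$$

**Lemma 2** *Assume (2) and let $d>n$. The ball $\mathcal B$ can be partitioned into $N\le\exp(C\sigma^{-d})$ classes so that any two functions in the same class differ on $X$ by at most $\eta=C/m$.*

The proof is in Appendix B. The radius of $\mathcal B$, the width $\sigma$ and the accuracy $1/m$ all scale as powers of $m$. On a grid slightly finer than $\sigma$, a Taylor expansion of *fixed* order therefore reaches the required accuracy, and no dependence of constants on the order has to be tracked.

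Rounding Taylor coefficients goes back to Kolmogorov and Tikhomirov (1959). Van der Vaart and van Zanten (2007, Lemma 2.3) apply it to rescaled kernels with a growing order. A covering estimate of large fixed order is also used on manifolds by Lei et al. (2026, Section 4.5).

### 2.4 Key Bound

**Definition 3** *A number $\tau\in[0,1]$ is a variancing power of $(\phi,\rho)$ if to each $B\ge1$ there corresponds $C_1>0$ with*

$$\mathbf E\big\{[\phi(yf(x))-\phi(yf_\rho^\phi(x))]^2\big\}\le C_1\Delta(f)^\tau\qquad\text{for all measurable }f:X\to[-B,B].\tag{9}$$

**Theorem 2** *Let $\phi$ be a classifying loss, let $\tau$ be a variancing power of $(\phi,\rho)$, and assume (6). Fix $d>n$, and in (2) take $0<\zeta<\frac1n$ and $0<\gamma<\frac1{d\zeta}$. Then for each $0<\delta<1$, with probability at least $1-\delta$,*

$$\Delta(\pi(f_{\mathbf z}))\le C\,m^{-\theta}\log\frac2\delta,\qquad \theta=\min\Big\{s\zeta\gamma,\ \gamma(1-n\zeta),\ \frac{1-d\gamma\zeta}{2-\tau}\Big\}.\tag{10}$$

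With $d=2n+2$ this is exactly Theorem 3 of Xiang and Zhou (2009).

## 3. Error Analysis

We show that a function with large excess error is unlikely to compete with $g$ on the sample. This is the classical way to analyze empirical risk minimization over a finite set; see Tsybakov (2004), Audibert and Tsybakov (2007, Theorem 4.2) and van Erven et al. (2015, Section 7.3).

The only concentration result needed is Bernstein's inequality (Boucheron et al., 2013, Section 2.8). If $W_1,\dots,W_m$ are independent copies of a random variable $W$ with $|W|\le M$, then for $\varepsilon>0$,

$$\mathrm{Prob}\Big\{\frac1m\sum_{i=1}^mW_i-\mathbf EW\ge\varepsilon\Big\}\le\exp\Big\{-\frac{m\varepsilon^2}{2\,\mathbf E(W^2)+\frac43M\varepsilon}\Big\}.\tag{11}$$

### 3.1 Proof of Theorem 2

Take $g,B,\mathcal D$ from Lemma 1, take $N,\eta$ from Lemma 2, and let $C_1$ correspond to $B$ in (9). Let $M$ be the maximum and $L$ a Lipschitz constant of the convex function $\phi$ on $[-B,B]$. Set $c=(32C_1+3M^{2-\tau})^{-1}$ and

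$$t=2(\mathcal D+L\eta)+\Big(\frac{\log(N/\delta)}{cm}\Big)^{\frac1{2-\tau}}.\tag{12}$$

Call $f\in\mathcal B$ *bad* if $\Delta(\pi(f))>t$. Before the sample is drawn, choose one bad representative from every class that contains a bad function.

Suppose that $f_{\mathbf z}$ is bad, and let $f$ represent its class. By Lemma 2, (8) and (1),

$$\mathcal E_{\mathbf z}(\pi(f))-L\eta\le\mathcal E_{\mathbf z}(\pi(f_{\mathbf z}))\le\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(g)+\lambda\|g\|_{\mathcal H_\sigma}^2.$$

Thus $f_{\mathbf z}$ can be bad only if some representative $f$ satisfies

$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(\pi(f))\ge-\lambda\|g\|_{\mathcal H_\sigma}^2-L\eta.\tag{13}$$

Fix a representative $f$ and put

$$\mu=\Delta(\pi(f)),\qquad W=\phi(yg(x))-\phi(y\,\pi(f)(x)).$$

Then $|W|\le M$, $\mathbf EW=\Delta(g)-\mu$, and $\Delta(g)\le t<\mu\le M$. Condition (9) gives

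$$\mathbf E(W^2)\le2C_1\Delta(g)^\tau+2C_1\mu^\tau\le4C_1\mu^\tau.$$

If (13) holds, the sample mean of $W$ exceeds $\mathbf EW$ by at least $\mu-\mathcal D-L\eta\ge\mu/2$. By (11), the inequality $\mu\le M^{1-\tau}\mu^\tau$, and (12), this has probability at most

$$\exp\Big\{-\frac{m\mu^2}{32C_1\mu^\tau+\frac83M\mu}\Big\}\le\exp\{-cm\mu^{2-\tau}\}\le\frac\delta N.$$

There are at most $N$ representatives, so $\Delta(\pi(f_{\mathbf z}))\le t$ with probability at least $1-\delta$.

Finally, insert the bounds of Lemmas 1 and 2 into (12). Since $\sigma\le1$, $\frac1{2-\tau}\le1$ and $\log\frac2\delta\ge\log2$, we get

$$t\le C\Big(\sigma^s+\lambda\sigma^{-n}+(m\sigma^d)^{-\frac1{2-\tau}}\Big)\log\frac2\delta.$$

By (2), the three terms are the three powers of $m$ listed in (10). ■

## 4. Deriving Learning Rates

Let $0<\zeta\le\frac1{n+s}$, so that $1-n\zeta\ge s\zeta$. The first and third exponents in (10) agree for the admissible choice

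$$\gamma=\frac1{\zeta((2-\tau)s+d)},\qquad\text{which gives}\qquad\theta=\frac{s}{(2-\tau)s+d}.\tag{14}$$

Xiang and Zhou (2009, Theorems 4 and 5) obtain their rates for the $r$-norm and exponential-hinge losses from the case $d=2n+2$ of (14), by inserting a value of $\tau$ and quoting a comparison inequality. Those deductions apply unchanged. We give the least-square case in full, using the usual splitting argument under a noise condition (Bartlett et al., 2006; Xiang and Zhou, 2009, Proposition 3).

### 4.1 Proof of Theorem 1

For $\phi_{ls}$ we have $f_\rho^\phi=f_\rho$ and $\Delta(f)=\int_X(f-f_\rho)^2d\rho_X$. If $|f|\le B$, then

$$|(y-f(x))^2-(y-f_\rho(x))^2|\le(B+3)\,|f(x)-f_\rho(x)|,$$

so $\tau=1$ is a variancing power. By Theorem 2 and (14), with probability at least $1-\delta$ the function $f=\pi(f_{\mathbf z})$ satisfies

$$\Delta(f)\le\varepsilon:=C\,m^{-\frac s{s+d}}\log\frac2\delta.$$

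Let $S=\{x:\mathrm{sgn}(f)(x)\ne f_c(x)\}$. At a point of $S$ the conditional error probability exceeds that of the Bayes rule by $|f_\rho|$, and $|f_\rho|\le|f-f_\rho|$ there. For $u>0$, split $S$ according to whether $|f_\rho|\le u$. This gives

$$\mathcal R(\mathrm{sgn}(f_{\mathbf z}))-\mathcal R(f_c)=\int_S|f_\rho|\,d\rho_X\le u\,\rho_X\{|f_\rho|\le u\}+\frac\varepsilon u.$$

If $q<\infty$, take $u=\varepsilon^{1/(q+2)}$. By (3) the right side is at most $(C_q^{-q}+1)\varepsilon^{(q+1)/(q+2)}$. If $q=\infty$, take $u=C_q/2$, so that the right side equals $2\varepsilon/C_q$. In both cases (4) follows, with $\frac{q+1}{q+2}$ read as $1$ when $q=\infty$. ■

## 5. Further Discussion

Like its predecessors, the proof approximates, discretizes and applies a concentration inequality. The table shows what each step requires. The numbering in the middle column is that of the original paper.

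| Step | Xiang and Zhou (2009) | This paper |
|---|---|---|
| Approximation | Shifted Gaussian convolutions, with weights from a linear system depending on $s$ (Theorem 6) | One cut-off for all $s$ |
| Discretization | The logarithmic covering bound quoted from Zhou (2002) (Proposition 1) | Taylor's theorem of fixed order |
| Concentration | An error decomposition, a Bernstein bound for the regularizing function, a uniform ratio inequality, and absorption by Young's inequality (Lemmas 1, 3, 5 and Proposition 2) | One Bernstein bound and a union bound |
| Confidence | Solving an implicit inequality for the accuracy (Lemma 2 and Proposition 4) | The explicit threshold (12) |

Two choices account for the last two rows. Taking the representatives among the bad functions makes the variance of $W$ and the required deviation depend on the same number $\mu$, so no ratio inequality or peeling is needed. Fixing the resolution at order $1/m$ makes $N$ independent of the threshold, so there is no implicit inequality to solve.

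The later analyses known to us also use more machinery. Lin et al. (2017) retain the error decomposition, the ratio inequality and a quoted covering bound. Eberts and Steinwart (2013) and Hamm and Steinwart (2021) combine entropy estimates with the oracle inequality of Steinwart and Christmann (2008, Theorem 7.23) or a variant of it. That inequality rests on Talagrand's inequality, symmetrization, chaining and peeling. Kühn (2011) and Steinwart and Fischer (2021) derive sharp covering bounds from an explicit orthonormal basis of $\mathcal H_\sigma$. Their bounds are finer than Lemma 2, which is a covering estimate at a single radius, but they replace only the second row of the table.

The proof also shows that Theorem 2 does not depend on the analyticity of the Gaussian. It holds verbatim for the kernel $\int e^{i(x-x')\cdot\xi}p_\sigma(\xi)d\xi$ whenever $p$ is an even, positive, continuous probability density with a finite moment of order $2k$, where $k$ is the integer fixed in Appendix B. Examples are the Matérn kernels, with $p(\xi)$ proportional to $(1+|\xi|^2)^{-r}$ and $r>k+n/2$.

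## Appendix A. Approximation by a Frequency Cut-off

**Proof of Lemma 1** Fix a real Schwartz function $\psi$ such that $0\le\hat\psi\le1$, $\hat\psi(\xi)=1$ for $|\xi|\le1$, and $\hat\psi(\xi)=0$ for $|\xi|\ge2$. Define

$$g=F*\big(\sigma^{-n}\psi(\cdot/\sigma)\big),\qquad\text{so that}\qquad\hat g(\xi)=\hat\psi(\sigma\xi)\hat F(\xi).$$

Then $|g|\le B:=\max\{1,\|\psi\|_{L^1}\|F\|_{L^\infty}\}$ everywhere.

The function $\hat g$ is supported in $|\xi|\le2/\sigma$, where $1/p_\sigma\le C\sigma^{-n}$. By Fourier inversion, (5) represents $g|_X$ with $v=(2\pi)^{-n}\hat g$. Hence

$$\|g\|_{\mathcal H_\sigma}^2\le C\sigma^{-n}\|F\|_{L^2}^2.$$

Next, $\hat g-\hat F$ vanishes for $|\xi|\le1/\sigma$ and is bounded in modulus by $|\hat F|$ elsewhere. Plancherel's identity gives

$$\|g-F\|_{L^2}^2\le(2\pi)^{-n}\int_{|\xi|>1/\sigma}|\hat F(\xi)|^2d\xi\le\sigma^{2s}|F|_{H^s}^2.$$

With $L$ a Lipschitz constant of $\phi$ on $[-B,B]$, the Cauchy–Schwarz inequality now yields

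$$\Delta(g)\le L\int_X|g-F|\,d\rho_X\le L\,\Big\|\frac{d\rho_X}{dx}\Big\|_{L^2(X)}|F|_{H^s}\,\sigma^s.\qquad■$$

## Appendix B. Rounding Finitely Many Derivatives

**Proof of Lemma 2** Fix $b$ with $1<b<d/n$; for $d=2n+2$ one may take $b=2$. Fix an integer $k\ge\frac{1+\gamma/2}{(b-1)\gamma\zeta}$. By (2), we then have $\lambda^{-1/2}\sigma^{(b-1)k}\le1/m$.

Extend each $f\in\mathcal B$ to $\mathbb R^n$ by (5), using the $v$ of least norm. Differentiation under the integral and the Cauchy–Schwarz inequality give, for $|\alpha|\le k$,

$$\sup_{\mathbb R^n}|\partial^\alpha f|\le\|v\|_V\Big(\int|\xi|^{2|\alpha|}p_\sigma(\xi)\,d\xi\Big)^{1/2}\le C\lambda^{-1/2}\sigma^{-k}.\tag{15}$$

Choose a grid $A\subset\mathbb R^n$ of at most $C\sigma^{-bn}$ points such that every point of $X$ is within distance $\sigma^b$ of $A$. Put two functions in the same class when they have the same list of integers

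$$\big(\lfloor m\,\partial^\alpha f(a)\rfloor\big)_{a\in A,\ |\alpha|<k}.$$

The list has at most $C\sigma^{-bn}$ entries. By (15) and (2), each entry takes at most $(2m)^C$ values. Since $\sigma^{bn-d}$ is a positive power of $m$,

$$\log N\le C\sigma^{-bn}\log(2m)\le C\sigma^{-d}.$$

If $f_1$ and $f_2$ are in the same class, then $|\partial^\alpha(f_1-f_2)(a)|\le1/m$ for $a\in A$ and $|\alpha|<k$. Given $x\in X$, expand $f_1-f_2$ about a point $a\in A$ with $|x-a|\le\sigma^b\le1$. Taylor's theorem and (15) give

$$|f_1(x)-f_2(x)|\le\frac Cm+C\lambda^{-1/2}\sigma^{-k}\sigma^{bk}\le\frac Cm.\qquad■$$
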